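# A Scalar Comparison Proof of the Rademacher Complexity Bound for Quadratic Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Latorre, Dadi, Rolland and Cevher (2021) bounded the Rademacher complexity of nuclear-norm constrained quadratic classifiers in terms of the intrinsic dimension of the data. Their proof rests on the matrix Bernstein inequality. We give a short, self-contained proof that needs no matrix concentration theorem. The key observation is that the expected trace of an even power does not decrease when a signed rank-one summand is replaced by a suitable random multiple of the identity. This follows from the scalar Jensen inequality, and it reduces the theorem to a bound on a random walk on the line. The argument also allows the intrinsic dimension to replace the ambient dimension inside the logarithm, and in that form the moment comparison is sharp.

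## 1 Introduction

We return to the main theorem of Latorre et al. (2021), which explains why quadratic classifiers with a nuclear-norm constraint need fewer samples when the data is close to isotropic. Our aim is to prove it from first principles, as simply as we can.

By duality, the theorem is a bound on the expected spectral norm of $\sum_i\sigma_i\mathbf x_i\mathbf x_i^T$, where the $\sigma_i$ are random signs. The difficulty is that the summands do not commute. Quoting a matrix concentration inequality gives the bound quickly, but leaves that difficulty inside the quoted result.

We use the fact that the summands have rank one. The trace of any product of copies of $\mathbf x\mathbf x^T$ and a symmetric matrix factors into moments of a single real random variable. Such moments are easy to compare. Our contributions are the following.

**An elementary proof.** We prove the theorem under its original hypotheses, with explicit constants (Theorem 1). A single lemma replaces the matrices by scalars (Lemma 1), and the usual exponential moment calculation finishes the proof. The only tools are the spectral theorem and Jensen's inequality.

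**A sharp comparison.** A small change to the argument removes the ambient dimension. It also shows that data supported on the coordinate axes maximizes all even trace moments simultaneously (Theorem 2).

### 1.1 Related work

Latorre et al. (2021) split the sample according to the signs and apply a covariance estimation theorem (Vershynin, 2018, Theorem 5.6.1) to each part. That theorem comes from the matrix Bernstein inequality, whose standard proof uses Lieb's concavity theorem (Tropp, 2012, 2026a). We keep only their first step, the passage to the spectral norm, which also appears in Du and Lee (2018).

Rudelson (1999) bounded sums of random rank-one matrices using the noncommutative Khintchine inequality. Tropp (2016) gave a fully elementary version of that route. Like those proofs, ours works with traces of even powers, but it does not pass through a Khintchine inequality.

Ahlswede and Winter (2002) remove one summand at a time from a trace exponential by the Golden–Thompson inequality, and Oliveira (2010) adapted their method to Rudelson's bound. This is the closest precedent for our argument, and we borrow its step-by-step scheme. Lemma 1 plays the role of their Golden–Thompson step, and it holds for each even moment separately.

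Bandeira et al. (2026) express trace moments through operators on Fock spaces, which they split into creation and annihilation parts. Heidary (2026) uses a finite model of this kind for sparse embeddings. Our argument needs no operator model.

Exchanging summands one by one is the idea of Lindeberg (1922). Tropp (2026b) compares independent sums with Gaussian matrices, whereas our comparison object is a scalar. Bounding a trace moment word by word is also classical (Buchholz, 2001), and Ando et al. (2000) study trace inequalities for words in two matrices. Inequality (4) below is an easy rank-one inequality of that type, and we claim no priority for it. Our contribution is the replacement lemma and the resulting proof, which we have not seen elsewhere.

## 2 Rademacher complexity bounds

**Notation.** Let $\mathbf x,\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^d$ be i.i.d. with law $\mu$ and second moment matrix $\Sigma:=\mathbb E[\mathbf x\mathbf x^T]\neq0$. Let $\sigma,\sigma_1,\dots,\sigma_n$ be independent uniform signs, independent of the data. For matrices, $\|\cdot\|_2$ is the spectral norm and $\|\cdot\|_{\mathrm{tr}}$ is the nuclear norm. Logarithms are natural, and $0^0=1$. The hypothesis class is

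$$\mathcal Q_\lambda:=\{\mathbf x\mapsto\mathbf x^T\mathbf A\mathbf x:\ \mathbf A=\mathbf A^T,\ \|\mathbf A\|_{\mathrm{tr}}\le\lambda\}.$$

**Definition 1.** *The Rademacher complexity of a class $\mathcal F$ and the intrinsic dimension of $\mu$ are*

$$\mathcal R_{n,\mu}(\mathcal F):=\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\sigma_if(\mathbf x_i),\qquad r(\Sigma):=\frac{\operatorname{tr}\Sigma}{\|\Sigma\|_2}\in[1,d].$$

Here is Theorem 1 of Latorre et al. (2021), with its implicit constants named. The factor $\log d$ presupposes $d\ge2$. Theorem 2 also covers $d=1$.

**Theorem 1.** *Let $d\ge2$, $K\ge1$ and $c>0$. If $\|\mathbf x\|_2^2\le K\,\mathbb E\|\mathbf x\|_2^2$ almost surely and $n\ge c\,r(\Sigma)\log d$, then*

$$\mathcal R_{n,\mu}(\mathcal Q_\lambda)\le\Big(\sqrt{8K}+\frac{2K}{\sqrt c}\Big)\,\lambda\sqrt{\frac{r(\Sigma)\log d}{n}}\;\|\Sigma\|_2. \tag{1}$$

Put $B:=K\operatorname{tr}\Sigma$, so that $\|\mathbf x\|_2^2\le B$ almost surely, and put $q:=\|\Sigma\|_2/B\le1$. Let $\xi$ take each of the values $\pm B$ with probability $q/2$, and the value $0$ otherwise. Its odd moments vanish, and

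$$\mathbb E\,\xi^j=B^{j-1}\|\Sigma\|_2\qquad\text{for even }j\ge2. \tag{2}$$

The following lemma lets us trade $\sigma\mathbf x\mathbf x^T$ for $\xi\mathbf I$.

**Lemma 1.** *For every fixed symmetric matrix $\mathbf M$ and every even $m\ge2$,*

$$\mathbb E\operatorname{tr}(\mathbf M+\sigma\mathbf x\mathbf x^T)^m\le\mathbb E\operatorname{tr}(\mathbf M+\xi\mathbf I)^m.$$

*Proof.* Multiply out each power into $2^m$ products, or *words*. We compare the two sides word by word. Suppose a word has $j$ random factors and $s=m-j$ factors $\mathbf M$. If $j=0$, the two words agree. If $j$ is odd, both have mean zero.

Otherwise $j\ge2$ and $s$ are even. The word on the right has trace $\xi^j\operatorname{tr}\mathbf M^s$. By cyclicity, the word on the left has trace

$$\operatorname{tr}\big(\mathbf x\mathbf x^T\mathbf M^{a_1}\cdots\mathbf x\mathbf x^T\mathbf M^{a_j}\big)=\prod_{l=1}^j\mathbf x^T\mathbf M^{a_l}\mathbf x \tag{3}$$

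for some integers $a_l\ge0$ with sum $s$. We claim that

$$\prod_{l=1}^j\mathbf x^T\mathbf M^{a_l}\mathbf x\le\|\mathbf x\|_2^{2(j-1)}\;\mathbf x^T\mathbf M^s\mathbf x. \tag{4}$$

This is an equality if $s=0$, so let $s>0$. By homogeneity it suffices to treat a fixed unit vector $\mathbf x$. Write $\mathbf M=\sum_iz_i\mathbf v_i\mathbf v_i^T$ in an orthonormal eigenbasis. The weights $w_i=\langle\mathbf x,\mathbf v_i\rangle^2$ sum to one, so for $0\le a\le s$ Jensen's inequality gives

$$|\mathbf x^T\mathbf M^a\mathbf x|\le\sum_iw_i|z_i|^a\le\Big(\sum_iw_iz_i^s\Big)^{a/s}=(\mathbf x^T\mathbf M^s\mathbf x)^{a/s}.$$

Multiplying over $a=a_1,\dots,a_j$ proves (4).

Now average over $\mathbf x\sim\mu$. Since $z_i^s\ge0$ and $\mathbb E\langle\mathbf x,\mathbf v_i\rangle^2\le\|\Sigma\|_2$, the expectation of (3) is at most

$$B^{j-1}\,\mathbb E[\mathbf x^T\mathbf M^s\mathbf x]=B^{j-1}\sum_iz_i^s\,\mathbb E\langle\mathbf x,\mathbf v_i\rangle^2\le B^{j-1}\|\Sigma\|_2\operatorname{tr}\mathbf M^s. \tag{5}$$

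By (2), this is the expected trace of the word on the right. $\square$

*Proof of Theorem 1.* Let $\mathbf S:=\sum_{i=1}^n\sigma_i\mathbf x_i\mathbf x_i^T$. For symmetric $\mathbf A$, diagonalizing $\mathbf A$ shows that $\sum_i\sigma_i\mathbf x_i^T\mathbf A\mathbf x_i=\operatorname{tr}(\mathbf A\mathbf S)\le\|\mathbf A\|_{\mathrm{tr}}\|\mathbf S\|_2$. Hence $\mathcal R_{n,\mu}(\mathcal Q_\lambda)\le\frac\lambda n\,\mathbb E\|\mathbf S\|_2$.

Let $T:=\xi_1+\dots+\xi_n$, where the $\xi_i$ are independent copies of $\xi$, independent of everything else. Replace the summands of $\mathbf S$ by $\xi_1\mathbf I,\dots,\xi_n\mathbf I$ one at a time. At each step, condition on the other $n-1$ summands and apply Lemma 1 with $\mathbf M$ equal to their sum. For every even $m$ (trivially for $m=0$), this gives

$$\mathbb E\|\mathbf S\|_2^m\le\mathbb E\operatorname{tr}\mathbf S^m\le\mathbb E\operatorname{tr}(T\mathbf I)^m=d\;\mathbb E\,T^m. \tag{6}$$

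The rest is a scalar calculation. Let $0<\theta\le1/B$. Since $\cosh t\le1+t^2$ for $|t|\le1$,

$$\mathbb E\,e^{\theta\xi}=1+q\big(\cosh(\theta B)-1\big)\le e^{\theta^2B\|\Sigma\|_2}.$$

Apply Jensen's inequality, then (6) in each term of the power series of $\cosh$, and then the symmetry of $T$:

$$\tfrac12e^{\theta\,\mathbb E\|\mathbf S\|_2}\le\mathbb E\cosh(\theta\|\mathbf S\|_2)\le d\;\mathbb E\cosh(\theta T)=d\,(\mathbb E\,e^{\theta\xi})^n\le d\,e^{n\theta^2B\|\Sigma\|_2}. \tag{7}$$

With $L:=\log(2d)$, this says $\mathbb E\|\mathbf S\|_2\le L/\theta+n\theta B\|\Sigma\|_2$. The choice $1/\theta=B+\sqrt{nB\|\Sigma\|_2/L}$ yields $\mathbb E\|\mathbf S\|_2\le2\sqrt{nB\|\Sigma\|_2L}+BL$. Since $B=K\,r(\Sigma)\|\Sigma\|_2$, for every $n\ge1$ we have

$$\mathcal R_{n,\mu}(\mathcal Q_\lambda)\le\lambda\left(2\sqrt{\frac{K\,r(\Sigma)L}{n}}+\frac{K\,r(\Sigma)L}{n}\right)\|\Sigma\|_2. \tag{8}$$

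Finally, $L\le2\log d$, and by hypothesis $\varepsilon:=r(\Sigma)\log d/n$ satisfies $\varepsilon\le\sqrt{\varepsilon/c}$. Substituting these into (8) gives (1). $\square$

### 2.1 Simplification over previous work

To compare proofs on equal terms, we count the results they import. Every route below starts with duality and ends with a choice of a scalar parameter. The table lists the work in between.

| Route | Treatment of noncommutativity | Further steps |
|---|---|---|
| Latorre et al. (2021) | Lieb's concavity theorem | Matrix Bernstein, covariance estimation, splitting over subsets, binomial estimates |
| Matrix Bernstein applied directly (Tropp, 2012) | Lieb's concavity theorem | Matrix cumulant bounds, operator monotonicity of the logarithm |
| Ahlswede and Winter (2002); Oliveira (2010) | Golden–Thompson, proved by an iterated trace inequality and the Lie–Trotter formula | Bounds on matrix exponential moments, iteration |
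| Tropp (2016) | A trace inequality between geometric and arithmetic means | Matrix Khintchine, then symmetrization and Khintchine again to control the random variance |
| Operator models, as in Bandeira et al. (2026) | Representation on a graded Hilbert space | Splitting the operator, bounding each part on low grades |
| This paper | The factorization (3) and scalar Jensen | Iteration |

Two things account for the saving. First, (3) turns each matrix word into a product of numbers, so no general trace inequality or matrix exponential is needed. Second, we average over a sign and its data point in the same step. The random variance $\sum_i\|\mathbf x_i\|_2^2\,\mathbf x_i\mathbf x_i^T$, which the Khintchine route must estimate separately, therefore never appears.

**Remark 1.** The standard symmetrization inequality states that $\mathbb E\|\frac1n\sum_i\mathbf x_i\mathbf x_i^T-\Sigma\|_2\le\frac2n\mathbb E\|\mathbf S\|_2$. Our bound on $\mathbb E\|\mathbf S\|_2$ thus also proves the covariance estimate that Latorre et al. take as an input.

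## 3 Dimension-free bounds

The proof of Theorem 1 is complete, and this section is a supplement to it. It is known that an intrinsic dimension can replace $d$ in matrix concentration bounds (Minsker, 2017; Tropp, 2015, Chapter 7). In our argument, this improvement comes from treating one word more carefully.

**Theorem 2.** *Let $d,n\ge1$ and suppose $\|\mathbf x\|_2^2\le B=K\operatorname{tr}\Sigma$ almost surely. With $\mathbf S$ and $T$ as above,*

$$\mathbb E\operatorname{tr}\mathbf S^m\le r(\Sigma)\,\mathbb E\,T^m\qquad\text{for all even }m\ge2. \tag{9}$$

*Consequently, (8) holds with $L=\log(2r(\Sigma))$. For any feasible values of $B$, $\|\Sigma\|_2$ and $r(\Sigma)$ with $r(\Sigma)$ an integer, some distribution attains equality in (9) for all $n$ and all even $m\ge2$.*

*Proof.* Write $r=r(\Sigma)$, and let $\mathbf S_k$ and $T_k$ be the sums of the first $k$ terms of $\mathbf S$ and $T$. Set $u_k(m):=\mathbb E\operatorname{tr}\mathbf S_k^m$ for even $m\ge2$, and $u_k(0):=r$.

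When $s=0$, the left side of (5) equals $B^{j-1}\|\Sigma\|_2\,r$, so $r$ may replace $\operatorname{tr}\mathbf M^0=d$ there. There are $\binom mj$ words with $j$ random factors. The proof of Lemma 1, applied conditionally with $\mathbf M=\mathbf S_k$, therefore gives

$$u_{k+1}(m)\le\sum_{j\text{ even}}\binom mj\,\mathbb E[\xi^j]\;u_k(m-j).$$

The numbers $r\,\mathbb E\,T_k^m$ satisfy this recursion with equality, and they agree with $u_k(m)$ at $k=0$. The coefficients are nonnegative, so induction on $k$ proves (9). Since $r\ge1$ handles the constant term of $\cosh$, inequality (7) holds with $r$ in place of $d$. This gives (8) with $L=\log(2r)$.

For equality, let $r\le d$ be an integer and note that $rq=1/K\le1$. Let $\mathbf x$ equal each of $\sqrt B\,\mathbf e_1,\dots,\sqrt B\,\mathbf e_r$ with probability $q$, and $0$ otherwise. This law has the prescribed parameters. The matrix $\mathbf S$ is diagonal, each of its first $r$ diagonal entries is distributed as $T$, and the others vanish. Hence $\mathbb E\operatorname{tr}\mathbf S^m=r\,\mathbb E\,T^m$. $\square$

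## 4 Discussion

The comparison gives a concrete reading of the role of isotropy. The walk $T$ takes steps of length $B$, but it moves only with probability $q=1/(K\,r(\Sigma))$. Its typical size is therefore $B\sqrt{n/(K\,r(\Sigma))}$ instead of $B\sqrt n$. This is the gain of $\sqrt{r(\Sigma)}$ found by Latorre et al.

The proof uses two features of the problem. The random signs remove the odd words, and rank one makes the remaining words factor. The factorization (3) is unavailable for summands of higher rank, so we do not claim a new proof of the general matrix Bernstein inequality.
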